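# Concept Attribution without Directness: Identifying Contributions from the Pairing of Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Attribution Analysis writes the difference between two language-model representations as a sum of concept contributions. Its main theorem identifies these contributions under three conditions: linear independence of the concept spaces involved, richness of the changes, and an intersection property of the change supports. The first excludes concepts that share directions, and the second excludes finitely valued concepts that change together. We show that both can be dropped when the pair law has the same null sets as a scheme that redraws subsets of concepts. The result holds in every representation dimension, for discrete, continuous and mixed concepts, without smoothness or genericity. Each contribution must take at least three values, and two do not suffice. For finitely many contexts, we replace the intersection property by a necessary and sufficient condition, and we give a reconstruction that tolerates corrupted pairs. Finally, in the original setting, we remove two of the three conditions on competing decompositions and recover the original theorem as a corollary.

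## 1 Introduction

Pairs of related inputs help resolve the ambiguity of concept extraction. When only some concepts change within a pair, the representation difference can determine how much each one contributed (Joshi et al., 2026). Concept Attribution Analysis (Anonymous, 2027; henceforth CAA) proves this for multidimensional concepts whose spaces may be globally overcomplete.

**Challenges.** These results need linear independence. If any $s$ of $K\ge 2s$ concepts of dimension $r$ can change together, CAA requires representation dimension at least $2sr$. Even one shared direction violates its hypotheses, and its estimator fails to separate two concepts whose spaces coincide. Its richness condition also fails for finitely valued concepts that change together, because a finite set lies on finitely many lines.

**Key insight.** The CAA proof treats the representation difference as one sparse random vector. It does not use the fact that different pairs share contexts. We instead compare the possible partners of three contexts. Their overlap reveals whether the three differ in a single concept, even if no observed pair does. Across such a change, the whole representation difference belongs to one concept.

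**Contributions.** After the setup in Sec. 2, we prove four results in Sec. 3.

- Under a coverage condition, Support Intersection gives identifiability without Local Directness or Conditional Richness. The required number of values, three, is optimal (Theorem 3.4).
- For finitely many contexts, we determine exactly when the contributions are identifiable (Theorem 3.6).
- In the finite case, approximate or local coverage is enough (Theorem 3.7).
- Without coverage, we prove a one-sided theorem that implies the CAA theorem, together with a converse (Theorem 3.8).

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries: Identifiability from Change Spaces

Let $f:X\to\mathbb R^d$ be a representation, let $\Pi$ be a law on $X\times X$, and put $\Delta f(x,x')=f(x)-f(x')$. A *decomposition* is a family of measurable maps $G_1,\dots,G_K$, each nonzero with positive probability, with $\sum_kG_k=\Delta f$ almost surely.

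Let $U_k$ be the smallest subspace containing $G_k$ almost surely, and put $V_T=\sum_{k\in T}U_k$. The *change support* of a pair is $S^\Delta=\{k:G_k\ne0\}$. Let $\mathcal S_{\max}$ be the inclusion-maximal supports of positive probability. CAA uses three conditions.

- **Local Directness (LD).** For $T,T'\in\mathcal S_{\max}$, the sum $\sum_{k\in T\cup T'}U_k$ is direct.
- **Conditional Richness (CR).** For $T\in\mathcal S_{\max}$, no finite union of proper subspaces of $V_T$ carries the law of $\Delta f$ given $S^\Delta=T$.
- **Support Intersection (SI).** For each $k$, the maximal supports containing $k$ intersect in $\{k\}$.

Theorem 3.5 of CAA, which we call *the CAA theorem*, says that two decompositions satisfying LD, CR and SI agree almost surely up to a permutation.

### 2.2 Problem Setup: Contributions of Individual Contexts

The true decomposition in CAA has the form
$$f=f_0+\sum_{k=1}^K C_k,\qquad G_k(x,x')=C_k(x)-C_k(x'),\tag{1}$$
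where $f_0$ is constant and the first identity holds at almost every endpoint. Except in Theorem 3.8, candidates also have this form. Tildes denote the objects of a candidate, whose number of blocks $\tilde K$ may differ from $K$. As in CAA, both decompositions share $X$, $\Pi$ and $f$.

A candidate *refines* $G$ if its indices can be partitioned into sets $J_1,\dots,J_K$ with $G_k=\sum_{j\in J_k}\tilde G_j$ almost surely.

## 3 Theory: Contribution Identifiability from the Pairing

### 3.1 Combinatorial Intuition for Identifiability

**Example 3.1.** Take $X=\mathbb R^3$ and $f(x)=x_1+x_2+x_3$. Form a pair by redrawing two coordinates of a Gaussian vector. Every change space equals $\mathbb R$, so intersecting these spaces reveals nothing.

The partners of $x$, however, fill the three coordinate planes through $x$. Three points on an axis-parallel line share two such planes, while any other triple shares at most one. The pair law therefore determines these lines. Along each line, $f$ varies by exactly one contribution.

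When concepts have atoms, different planes can meet in positive probability. We deal with these extra intersections by considering triples whose partner sets form a *sunflower*, meaning that their three pairwise intersections coincide.

### 3.2 Identifiability Analysis

The first assumption says that changes permitted by a pattern can actually occur. Let $X$ be a standard Borel space.

**Assumption 3.2 (Coverage).** There are standard Borel probability spaces $(Z_k,\nu_k)$, a Borel *state map* $z:X\to Z=\prod_kZ_k$, and Borel maps $\psi_k$ with $C_k=\psi_k\circ z_k$. There is also a probability kernel $p(\cdot\mid w)$ from $Z$ to $X$, carried by $z^{-1}(w)$ for every $w$. They satisfy the following.

(a) For some family $\mathcal F$ of nonempty sets with union $[K]$, the law $\Pi$ has the same null sets as this scheme. Draw $w\sim\nu=\bigotimes_k\nu_k$ and a uniform $T\in\mathcal F$. Redraw the coordinates in $T$ to obtain $w'$. Then draw $x\sim p(\cdot\mid w)$ and $x'\sim p(\cdot\mid w')$ independently.

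(b) No $\psi_k$ is almost surely confined to two values.

Only null sets are prescribed. Concepts may thus be dependent, and the probability of a pattern may depend on the context. Many contexts may share a state. The maximal members of $\mathcal F$ are exactly the members of $\mathcal S_{\max}$.

**Assumption 3.3 (Separation).** For all $k\ne j$, some $T\in\mathcal F$ contains $k$, omits $j$, and satisfies at least one of the following:

- $\nu_j$ has no atoms;
- no member of $\mathcal F$ contains $T\cup\{j\}$.

SI implies Separation: take a maximal $T$. Separation is strictly weaker. For atomless concepts it survives the addition of pairs in which every concept changes, whereas SI does not.

**Theorem 3.4 (Identifiability without directness or richness).** *Suppose that $G$ and $\tilde G$ each satisfy Assumptions 3.2 and 3.3, with their own state spaces and pattern families. Then $\tilde K=K$, and there is a permutation $\sigma$ such that*
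$$\tilde G_{\sigma(k)}=G_k\quad\Pi\text{-almost surely, for every }k.$$
*Moreover, $z_k$ and $\tilde z_{\sigma(k)}$ induce the same partition of a set of contexts of full measure.*

*Proof sketch.* Three states differ in a single coordinate exactly when their partner measures form a sunflower with maximal core. This property depends only on the null sets of $\Pi$. The two models therefore have the same coordinate lines, and four-cycles make their labels globally consistent. See Appendices C.2 and C.3.

The baseline Gaussian generator of CAA satisfies both assumptions, with the latent vector as context. So does its shared-direction intervention, including complete overlap. The alternative decompositions that CAA obtains by transferring shared directions must therefore violate (1) or one of the assumptions.

**Example 3.5 (Two values do not suffice).** Let $X=\{0,1\}^4$, let $z(x)=x$ and $f(x)=\sum_kx_k$, and let $\mathcal F$ consist of the four triples. SI holds, and two contexts are partners unless they are complementary.

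Let $\tilde z$ exchange $1100$ and $0011$ and fix every other point. This map preserves complementarity and $f$, so its coordinates give a second decomposition satisfying Assumption 3.2(a) and SI. But $\tilde z_1$ differs from $z_1$ at exactly two points, so it is not any $z_k$ plus a constant. The partner graph is connected, so the change contributions differ too.

**An exact criterion for finitely many contexts.** Now let $X$ be finite, as it is for a bounded context window, and discard null contexts and states. Define
$$D_i=\bigcap\{T:\ T\text{ maximal in }\mathcal F,\ i\in T\}.$$
We use the following terms.

- Concept $i$ *masks* $j$ if $j\in D_i\setminus\{i\}$. Thus SI says that no concept is masked.
- Two concepts are *twins* if each masks the other, that is, if they lie in the same maximal supports.
- Let $\psi_k^\circ$ be $\psi_k$ minus its uniform average over $Z_k$. The *profile* of $k$ is the multiset $\{\psi_k^\circ(t):t\in Z_k\}$.
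- A *hidden swap* is a nonidentity permutation of $[K]$ that preserves $\mathcal S_{\max}$ and profiles, and whose moved concepts are all masked by one common concept.

**Theorem 3.6 (Exact criterion).** *Let $X$ be finite and let $G$ satisfy Assumption 3.2. The following are equivalent.*

1. *Every candidate satisfying Assumption 3.2 with $\tilde K\le K$ is a permutation of $G$.*
2. *$G$ has no twins and no hidden swap.*

*When these hold, every candidate satisfying Assumption 3.2, with any number of blocks, refines $G$.*

*Proof sketch.* Counting common partners recovers two nested sets for each concept at each context. The averages of $f$ over these sets differ by that concept's centered contribution. Labels at neighboring contexts can disagree only by a hidden swap. See Appendix C.4.

For example, the supports $\{1,2\},\{1,3\}$ violate SI but satisfy condition 2, since only concept 1 is masked. Finiteness matters here. With Gaussian states and these supports, the two sides of
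$$z_1+3z_2+z_3=(z_1+z_2)+2z_2+z_3$$
give different decompositions satisfying Assumption 3.2.

**Incomplete coverage.** A *finite model* consists of finite state sets, an injective state map, a family $\mathcal F$ with union $[K]$, and maps $\psi_k$ with at least three values, such that (1) holds.

Write $S(a,b)=\{k:a_k\ne b_k\}$, and let $\mathcal H$ consist of all subsets of members of $\mathcal F$. The *permitted partners* of a state $a$ are the states $w$ with $S(a,w)\in\mathcal H$. Let $\gamma_{ij}$ count those for which
$$i\in S(a,w)\quad\text{and}\quad S(a,w)\cup\{j\}\notin\mathcal H.$$
This count does not depend on $a$, and it is positive exactly when $j\notin D_i$. The *margin* $\gamma$ is its least positive value, or $\infty$ if there is none. Let $N(x)$ be the observed partner set of $x$.

**Theorem 3.7 (Corrupted and local coverage).** *Consider two twin-free finite models of the same $f$.*

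(a) *Suppose both state maps are bijective. In each model, suppose every $N(x)$ differs from the permitted partner set in at most $e$ elements, where $8e<\min(\gamma,\tilde\gamma)$. Then $\tilde K=K$, and the centered contributions agree up to order at every context. One permutation works for all contexts if the masked true concepts have distinct profiles, and in particular under SI.*

(b) *Fix $x$. In each model, suppose only that the state map sends $N(y)$ onto the permitted partners of the state of $y$, for all $y\in\{x\}\cup N(x)$. Then $\tilde K=K$, and the centered contributions at $x$ agree up to order.*

Suppose that any $s$ of $K$ concepts can be redrawn, where $2\le s<K$, and that each has $q$ states. Then
$$\gamma=\binom{K-2}{s-1}(q-1)^s.$$
Deleting the $2\gamma$ partners counted by $\gamma_{12}$ and $\gamma_{21}$ makes concepts 1 and 2 twins, so the tolerance in (a) has the right order. For fixed $s\ge3$ and large $K$, it allows every single-concept pair to be deleted. Part (b) involves at most $(Kq)^{2s}$ of the $q^K$ states.

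The reconstruction averages $f$ over sets computed from the pairing alone. Hence a uniform error $\varepsilon$ in $f$, of any size, changes each recovered centered contribution by at most $2\varepsilon$.

**A one-sided theorem without coverage.** We now return to the arbitrary decompositions of Sec. 2.1. Define the *width* $W(G)=\sum_k\dim U_k$.

**Theorem 3.8 (Selection by width).** *Let $G$ satisfy LD and CR.*

(a) *Every candidate satisfying CR has $W(\tilde G)\ge W(G)$.*

(b) *If $G$ satisfies SI, every such candidate of equal width refines $G$.*

(c) *If $G$ violates SI, some candidate satisfying LD and CR has the same width and number of blocks but is not a permutation of $G$.*

Under the hypotheses of the CAA theorem, (a) applies in both directions and gives equal widths. By (b), each decomposition refines the other, so they agree up to a permutation. The proof of Theorem 3.8 is in Appendix C.5.

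**Discussion: Comparison with Prior Work.** Joshi et al. (2026), building on Lachapelle et al. (2023), require an injective mixing matrix on the varying concepts and densities for their shifts. CAA relaxes injectivity to LD. Theorem 3.4 imposes no condition on how the concept spaces meet, and allows $d=1$.

The closest nonlinear result is Theorem 1 of Locatello et al. (2020), whose redraw model underlies Assumption 3.2. It assumes independent continuous scalar factors, a diffeomorphic generator, and a known, fixed number of changed factors. Theorem 3.4 recovers the states without these restrictions.

## 4 Discussion

Overlapping concept spaces can make an individual representation difference ambiguous while the pair law still determines its decomposition. This suggests building estimators that exploit shared endpoints. An exact criterion for binary concepts, and finite-sample guarantees for continuous ones, remain open.

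# Appendix

## A Related Work

**Sparse changes and dictionaries.** Ahuja et al. (2022) identify factors from sparse perturbations, assuming injective mixing and a known latent dimension. Scalar versions of LD and SI appear in Garfinkle and Hillar (2019). They also constrain competitors through their size and sparsity, for uniform regular support families. Theorem 3.8 adopts a size comparison for arbitrary block dimensions and support families, and starts from the finite-cover argument of CAA.

**Product structures.** The four-cycle argument is standard in the factorization of Cartesian product graphs (Sabidussi, 1960). There the single-coordinate edges are given, whereas we must first recover them. Muzychuk (1992) and Eberhard and Muzychuk (2023) prove related rigidity results for finite association schemes. The nested partitions caused by masking are the poset block structures of Bailey et al. (1983). Formula (3) below is the main-effect formula of the Hoeffding (1948) decomposition.

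## B Limitations

Coverage does not follow from LD, CR and SI. Theorem 3.4 and the CAA theorem therefore have overlapping scopes, and it is Theorem 3.8 that contains the CAA theorem. Theorem 3.4 uses the joint law of the contexts, so it gives no guarantee for an estimator that sees only $\Delta f$. Our results are theoretical, and we have not tested coverage on natural text.

## C Proofs

### C.1 Notation and Formal Setup

Write $m\sim m'$ when two finite measures have the same null sets, and $m\wedge m'$ for their minimum. The class of $m\wedge m'$ depends only on the classes of $m$ and $m'$. For $a\in Z$, define
$$\nu_{T,a}=\bigotimes_{k\in T}\nu_k\otimes\bigotimes_{k\notin T}\delta_{a_k},\qquad m_a=\sum_{T\in\mathcal F}\nu_{T,a},\qquad m_{a,k}=\sum_{T\in\mathcal F,\ k\in T}\nu_{T,a}.$$
The *$k$-line* through $a$ is $\{b:S(a,b)\subseteq\{k\}\}$.

Let $Z_*\subseteq Z$ be such that every line meeting $Z_*$ meets it in at least three points. Three distinct points $a,b,c\in Z_*$ form a *sunflower* if
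$$m_a\wedge m_b\ \sim\ m_a\wedge m_c\ \sim\ m_b\wedge m_c.$$
This common class is the *core*, and cores are ordered by absolute continuity. A sunflower is *tight* if no sunflower in $Z_*$ sharing a point with it has a strictly larger core.

### C.2 Lemmas

Assumptions 3.2 and 3.3 hold throughout this subsection.

**Lemma C.1.** *If $m_{a,k}\ll m_b$, then $b$ lies on the $k$-line through $a$.*

*Proof.* Suppose $a_j\ne b_j$ for some $j\ne k$, and take $T$ from Assumption 3.3. If $\nu_j$ has no atoms, then $\{w:w_j=a_j\}$ has $\nu_{T,a}$-measure one and $m_b$-measure zero.

Otherwise no member of $\mathcal F$ contains $T\cup\{j\}$. Consider
$$\{w:\ w_j=a_j,\ \ w_l\ne b_l\text{ for all }l\in T\}.$$
This set has positive $\nu_{T,a}$-measure, since no $\nu_l$ is a point mass. It is $m_b$-null, since its points differ from $b$ throughout $T\cup\{j\}$. Both cases contradict $m_{a,k}\ll m_b$. ∎

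**Lemma C.2 (Recovery of lines).** *Three distinct points of $Z_*$ form a tight sunflower if and only if they lie on one line.*

*Proof.* Call the points $a,b,c$, and let $A$ be the set of coordinates on which they are not all equal.

*Step 1: passing to sets.* Put $\lambda=\bigotimes_k(\nu_k+\delta_{a_k}+\delta_{b_k}+\delta_{c_k})$. For this computation, discard $Z_k\setminus\{a_k,b_k,c_k\}$ whenever it is $\nu_k$-null. Obtain $Z_k^\circ$ from $Z_k$ by removing those of $a_k,b_k,c_k$ that are not atoms of $\nu_k$.

For $t\in\{a,b,c\}$, the measure $m_t$ is equivalent to the restriction of $\lambda$ to the union of boxes
$$N_t=\bigcup_{T\in\mathcal F}\{w:\ w_k\in Z_k^\circ\text{ for }k\in T,\ \ w_k=t_k\text{ for }k\notin T\}.$$
These sets are unions of cells of the finite product partition generated by the values $a_k,b_k,c_k$. Every nonempty cell has positive $\lambda$-measure. Hence the triple is a sunflower if and only if no point belongs to exactly two of $N_a,N_b,N_c$.

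*Step 2: collinear triples are tight.* Suppose $A=\{k\}$. Boxes with $k\in T$ are common to all three points. Boxes with $k\notin T$ that belong to different points are disjoint. The triple is therefore a sunflower with core $m_{a,k}=m_{b,k}=m_{c,k}$.

By Lemma C.1, a sunflower through $a$ whose core dominates $m_{a,k}$ lies on the same line, and so has the same core. The same holds at $b$ and $c$, which proves tightness.

*Step 3: reducing the converse.* Let $a,b,c$ be a tight sunflower. It suffices to show, after renaming the points, that its core is dominated by some $m_{a,k}$. Indeed, Step 2 and the hypothesis on $Z_*$ make $m_{a,k}$ the core of a sunflower through $a$. Tightness then makes the two cores equivalent. Thus $m_{a,k}\ll m_b$ and $m_{a,k}\ll m_c$, and Lemma C.1 applies.

Suppose that for some $k\in A$ one of the three values is not an atom. Rename the points so that $a_k$ is not an atom and $b_k\ne a_k$. The set $\{w:w_k=a_k\}$ is $m_b$-null and carries every term of $m_a$ with $k\notin T$. Hence $m_a\wedge m_b\ll m_{a,k}$, as required.

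*Step 4: the atomic case.* It remains to treat the case $Z_k^\circ=Z_k$ for all $k\in A$. Fix $w\in N_a\cap N_b\cap N_c$. Let $\mathcal L$ consist of the subsets of $A$ contained in some $T\in\mathcal F$ whose box conditions outside $A$ are met by $w$. These conditions are the same for $a,b,c$, and $\mathcal L$ is closed under taking subsets. For $u$ agreeing with $w$ outside $A$,
$$u\in N_t\iff S(u,t)\cap A\in\mathcal L.$$

Partition $A$ into $M_a,M_b,M_c,M_0$. On $M_t$, the point $t$ differs from the other two, which agree. On $M_0$, all three differ.

Take a point in all three sets, and change a coordinate in $A$ whose current value is held by at most one of $a,b,c$. At most one of the sets $S(\cdot,t)$ grows. The new point thus remains in at least two of the sets $N_t$, and hence in all three.

Such moves take $w$ to the point that has the majority value on $M_a\cup M_b\cup M_c$ and agrees with $c$ on $M_0$. Its membership in $N_a$ and $N_b$ gives
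$$M_a\cup M_0\in\mathcal L,\qquad M_b\cup M_0\in\mathcal L.$$

Now let $u$ agree with $b$ on $M_b$, with $a$ on $A\setminus M_b$, and with $w$ outside $A$. Then
$$S(u,a)\cap A=M_b,\qquad S(u,b)\cap A=M_a\cup M_0,\qquad S(u,c)\cap A=A.$$
So $u\in N_a\cap N_b$, which forces $u\in N_c$ and $A\in\mathcal L$. Consequently $w$ lies in a box of $N_a$ with $T\supseteq A$. Since $w$ was arbitrary, the core is dominated by $m_{a,k}$ for every $k\in A$. ∎

### C.3 Proof of Theorem 3.4

*Step 1: partner measures agree.* For a measure $m$ on $Z$, put $mp=\int p(\cdot\mid w)\,m(dw)$. The image of $mp$ under $z$ is $m$, and a density $h$ on $Z$ lifts to $h\circ z$. Lifting therefore preserves minima, and it preserves and reflects absolute continuity.

Put $\mu=\nu p$ and $\bar m_x=m_{z(x)}p$. The scheme in Assumption 3.2 has law proportional to $\mu(dx)\,\bar m_x(dx')$. The true and candidate schemes are equivalent, so $\mu\sim\tilde\mu$. Disintegrating their positive Radon–Nikodym derivative shows that the two partner measures at $x$ are equivalent for almost every $x$. Let $X_0$ be a conull Borel set on which this holds, along with both additive identities.

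*Step 2: an invariant conull set.* Let $X_{n+1}$ consist of the $x\in X_n$ such that
$$(\nu_{A,z(x)}p)(X_n)=1=(\tilde\nu_{B,\tilde z(x)}\tilde p)(X_n)\qquad\text{for all }A\subseteq[K],\ B\subseteq[\tilde K].$$
Each of these kernels preserves $\mu$ or $\tilde\mu$, so every $X_n$ is conull. The set $X_*=\bigcap_nX_n$ is conull, and every redraw from a point of $X_*$ lands in $X_*$ almost surely.

Put $Z_*=z(X_*)$. It has the following property:

> (∗) For $a\in Z_*$ and $A\subseteq[K]$, $\nu_{A,a}$-almost every state lies in $Z_*$.

No $\nu_k$ is carried by two points, so every line meeting $Z_*$ meets it in at least three points. The same statements hold for $\tilde Z_*=\tilde z(X_*)$.

*Step 3: the lines agree.* If $K=1$, all partner measures coincide. If $K\ge2$, applying Lemma C.1 to two concepts shows that $\bar m_x\sim\bar m_y$ exactly when $z(x)=z(y)$. Thus $K=1$ if and only if $\tilde K=1$, and in that case $G_1=\tilde G_1=\Delta f$. There is then no factorization to recover, and we adopt the convention that a lone concept's state is its value, so that the final assertion holds as well.

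Assume now that $K,\tilde K\ge2$. The rule $z(x)\mapsto\tilde z(x)$ defines a bijection $\phi:Z_*\to\tilde Z_*$. By Step 1 it preserves tight sunflowers in both directions. By Lemma C.2 it preserves collinearity in both directions. At each $a\in Z_*$, it therefore induces a bijection $\sigma_a:[K]\to[\tilde K]$ between line directions. In particular, $\tilde K=K$.

*Step 4: the labels are constant.* Let $a,b\in Z_*$ differ only in coordinate $k$. They share their $k$-line, so $\sigma_a(k)=\sigma_b(k)$.

For $i\ne k$, property (∗) supplies a value $t\ne a_i$ such that both points $a',b'$ obtained by setting coordinate $i$ to $t$ lie in $Z_*$. In the image of the cycle $a,b,b',a'$, consecutive edges have different directions. The coordinate changed on the image of $aa'$ must also change on another edge, which can only be the image of $bb'$. Hence $\sigma_a(i)=\sigma_b(i)$.

Any $a,b\in Z_*$ are joined by single-coordinate moves within $Z_*$. Indeed, by (∗), for almost every $w$ we can replace the coordinates of either point by those of $w$, one at a time. Thus $\sigma_a$ is a constant permutation $\sigma$.

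If $a_k=b_k$, the same construction can leave coordinate $k$ untouched, giving $\phi(a)_{\sigma(k)}=\phi(b)_{\sigma(k)}$. The converse follows by symmetry. This proves the assertion about partitions.

*Step 5: the contributions agree.* On $Z_*$, put
$$h_k(a)=\psi_k(a_k)-\tilde\psi_{\sigma(k)}\big(\phi(a)_{\sigma(k)}\big).$$
By (1), the sum $\sum_kh_k$ is constant. A move in direction $i$ fixes every $h_k$ with $k\ne i$, and therefore fixes $h_i$ too. By connectivity, each $h_k$ is constant. Hence $G_k=\tilde G_{\sigma(k)}$ on $X_*\times X_*$, which has full $\Pi$-measure. ∎

### C.4 Proofs of Theorems 3.6 and 3.7

For two states differing exactly on $T$, let $\rho(T)$ count the states that are permitted partners of exactly one of them. By symmetry, this depends only on $T$. Write $\rho_i=\rho(\{i\})$ and $q_i=|Z_i|\ge3$.

**Lemma C.3 (Counting partners).** *The function $\rho$ is nondecreasing under inclusion. Moreover, $\rho(D_i)=\rho_i$, and $\rho(\{i,j\})\ge\rho_i+\gamma_{ij}$ for $j\ne i$.*

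*Proof.* Let $F$ be the indicator of $\mathcal H$. Fix $j$ and put $g(A)=F(A)-F(A\cup\{j\})\in\{0,1\}$. Take $a,b$ with $S(a,b)=T\not\ni j$. For $w\in\prod_{k\ne j}Z_k$, let $A_w$ and $B_w$ be the sets on which $w$ differs from $a$ and $b$. A superscript $+$ denotes union with $\{j\}$.

The number of common partners extending $w$ is
$$F(A_w)F(B_w)+(q_j-1)F(A_w^+)F(B_w^+).$$
After $b_j$ is changed, it becomes
$$F(A_w)F(B_w^+)+F(A_w^+)F(B_w)+(q_j-2)F(A_w^+)F(B_w^+).$$
All states have equally many partners, so subtraction gives
$$\rho(T\cup\{j\})-\rho(T)=2\sum_wg(A_w)g(B_w)\ge0.\tag{2}$$

If $i\in T$, then $i\in A_w\cup B_w$. If also $j\in D_i$, then $g$ vanishes on sets containing $i$, so (2) is zero. Adding the elements of $D_i$ one at a time gives $\rho(D_i)=\rho_i$.

For $T=\{i\}$, the terms with $w_i\notin\{a_i,b_i\}$ have $A_w=B_w\ni i$. They contribute $2\frac{q_i-2}{q_i-1}\gamma_{ij}\ge\gamma_{ij}$ to (2). ∎

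Identify contexts with their states, and define
$$Q_i(x)=\{y:S(x,y)\subseteq D_i\},\qquad B_i(x)=\{y\in Q_i(x):y_i=x_i\},\qquad P_i(x)=Q_i(x)\setminus B_i(x).$$
Since $Q_i(x)$ is a box, (1) gives
$$\psi_i^\circ(x_i)=\operatorname{avg}_{B_i(x)}f-\operatorname{avg}_{Q_i(x)}f.\tag{3}$$

**Lemma C.4 (Reconstruction).** *In a twin-free model, let $Y$ be either $Z$ or the permitted partner set of $x$. Suppose that $|\hat\rho(u,v)-\rho(S(u,v))|\le2e$ on $Y\times Y$, where $8e<\gamma$. Then $x$, $Y$, $\hat\rho$ and $e$ determine the $K$ distinct pairs $(B_i(x),Q_i(x))$ up to order.*

*Proof.* Call $y\in Y\setminus\{x\}$ *primitive* if no path from $x$ to $y$ in $Y$ has all its steps of $\hat\rho$-length less than $\hat\rho(x,y)-4e$.

Each $Q_i(x)$ lies in $Y$. If $y\in P_i(x)$, then $\rho(S(x,y))=\rho_i$. Every path to $y$ has a step changing $i$, of $\rho$-length at least $\rho_i$. So $y$ is primitive.

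Suppose that $y$ lies in no $P_i(x)$, and put $T=S(x,y)$. For every $i\in T$ there is $j\in T\setminus D_i$, so $\rho_i\le\rho(T)-\gamma$. Changing the coordinates in $T$ one at a time stays within $Y$ and shows that $y$ is not primitive.

For primitive $y$, define
$$\Lambda(y)=\{w\in Y:\ \max(\hat\rho(w,x),\hat\rho(w,y))\le\hat\rho(x,y)+4e\}.$$
Let $y\in P_i(x)$. A point of $Q_i(x)$ has $\rho$-distance at most $\rho_i$ from both $x$ and $y$. Any other point differs from both at some $j\notin D_i$, and from at least one at $i$. One of its distances is then at least $\rho_i+\gamma$. Hence $\Lambda(y)=Q_i(x)$.

Without twins, the sets $Q_i(x)$ are distinct. Grouping primitive points by $\Lambda$ thus recovers each $P_i(x)$ together with $Q_i(x)$, and hence $B_i(x)$. ∎

**Lemma C.5 (Consistency of labels).** *Take two twin-free models with bijective state maps. Suppose that, at every $x$, a bijection $\sigma_x$ matches their pairs $(B_i(x),Q_i(x))$.*

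(a) *Each $\sigma_x$ preserves masking and profiles.*

(b) *If $S(x,y)=\{k\}$ and $k$ does not mask $i$, then $\sigma_x(i)=\sigma_y(i)$.*

(c) *If the permitted partner relations coincide, then $\sigma_x(\mathcal H)=\tilde{\mathcal H}$.*

*Proof.* (a) We have $j\in D_i$ exactly when $Q_j(x)\subseteq Q_i(x)$, so masking is preserved.

For $y\in Q_i(x)$ we have $Q_i(y)=Q_i(x)$. The candidate has no twins, so $\sigma_y(i)=\sigma_x(i)$. The cells $B_i(y)$ partitioning $Q_i(x)$ are therefore indexed both by $Z_i$ and by $\tilde Z_{\sigma_x(i)}$. By (3), the centered values agree on each cell, so the profiles agree.

(b) The case $k\in D_i$ was just proved. Otherwise neither of $i,k$ masks the other. Obtain $x',y'$ by giving coordinate $i$ the same new value. Put $l=\sigma_x(i)=\sigma_{x'}(i)$ and $l'=\sigma_y(i)$.

Candidate coordinate $l$ changes from $x$ to $x'$. By (a), it changes neither from $x$ to $y$ nor from $x'$ to $y'$. It therefore changes from $y$ to $y'$, so $l\in\tilde D_{l'}$. By symmetry $l'\in\tilde D_l$, and thus $l=l'$.

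(c) A set $T$ belongs to $\mathcal H$ exactly when $\bigcup_{i\in T}D_i$ does. By (a), it suffices to treat sets $T$ in which no member masks another.

Change the coordinates of $T$ successively, moving from $x$ to some $y$. By (b), their labels remain constant along the path. Step $i$ changes candidate coordinate $\sigma_x(i)$ and nothing outside $\tilde D_{\sigma_x(i)}$. Each coordinate of $\sigma_x(T)$ thus changes exactly once, and
$$\sigma_x(T)\subseteq\tilde S(x,y)\subseteq\bigcup_{i\in T}\tilde D_{\sigma_x(i)}.$$
Both $T\in\mathcal H$ and $\sigma_x(T)\in\tilde{\mathcal H}$ are therefore equivalent to $x$ and $y$ being partners. ∎

*Proof of Theorem 3.7.* Put $\hat\rho(u,v)=|N(u)\triangle N(v)|$. Apply Lemma C.4 to both models, with $Y=X$ in (a), and with $Y=N(x)$ and $e=0$ in (b). This gives $\tilde K=K$ and a matching $\sigma_x$. By (3), matched centered contributions agree.

In (a), Lemma C.5(b) makes $\sigma_x$ constant on unmasked concepts. The image of the set of masked concepts is then constant too. If their profiles are distinct, Lemma C.5(a) fixes the matching on that set. ∎

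*Proof of Theorem 3.6.* For finite $X$, Assumption 3.2(a) says that $\Pi(x,y)>0$ exactly when $S(z(x),z(y))\in\mathcal H$. We may therefore replace $\mathcal F$ by its maximal members. Twins can then be merged by taking the product of their state sets and adding their contributions. This preserves Assumption 3.2.

*Step 1: reduction to bijective state maps.* A twin-free model has at most one concept belonging to every maximal support. Membership in $\mathcal H$ ignores this concept, so we may replace its state by its value. Hidden swaps are unaffected, since they fix this concept.

Every other concept has $\rho_i>0$. By Lemma C.3, two contexts with the same partners agree on all those concepts. Hence two contexts have the same state exactly when they have the same partners and the same value of $f$. This equivalence does not depend on the twin-free model, and we pass to its quotient.

*Step 2: sufficiency.* Assume condition 2. Merge candidate twins until none remain, and apply Step 1 to both models. Lemma C.4 with $e=0$ gives the bijections $\sigma_x$.

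If $S(x,y)=\{k\}$, Lemma C.5 shows that $\sigma_x^{-1}\sigma_y$ preserves $\mathcal H$ and profiles, and moves only concepts masked by $k$. There is no hidden swap, so it is the identity. Thus $\sigma_x$ is constant, and (3) makes the merged candidate a permutation of $G$.

The original candidate therefore refines $G$. If $\tilde K\le K$, no merging can have occurred.

*Step 3: necessity.* Merging true twins gives a candidate with $K-1$ blocks.

Suppose instead that $\pi$ is a hidden swap whose moved concepts are masked by $k$. Choose bijections $\theta_i:Z_{\pi(i)}\to Z_i$ with $\psi_i^\circ\circ\theta_i=\psi_{\pi(i)}^\circ$, taking the identity when $\pi(i)=i$. Fix $t\in Z_k$ and define
$$\phi(a)_i=\begin{cases}\theta_i(a_{\pi(i)})&\text{if }a_k=t,\\ a_i&\text{otherwise.}\end{cases}$$
This bijection preserves $a_k$ and $\sum_i\psi_i^\circ(a_i)$.

It also preserves partners. If $a_k=b_k$, the pattern $S(a,b)$ is unchanged or is replaced by its image under $\pi^{-1}$. If $a_k\ne b_k$, the pattern contains $k$ and changes only within $D_k\setminus\{k\}$. In both cases, membership in $\mathcal H$ is unchanged.

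Thus $\phi\circ z$ defines a $K$-block candidate satisfying Assumption 3.2. For a moved concept $i$, its contribution $\tilde G_i$ is nonzero on some pair changing only $i$, and on some pair changing only $\pi(i)$. No true contribution has this property. ∎

### C.5 Proof of Theorem 3.8

*Step 1: maximal spaces.* In either decomposition, $\Delta f$ lies almost surely in the finite union of the maximal combined spaces. By CR on both sides, each true maximal space lies in a candidate one, and each candidate maximal space lies in a true one.

For $T\in\mathcal S_{\max}$, we thus have $V_T\subseteq\tilde V_{R(T)}\subseteq V_{T'}$ for some maximal supports $R(T)$ and $T'$. LD gives $T\subseteq T'$. Hence $T=T'$ and $V_T=\tilde V_{R(T)}$.

*Step 2: lifting.* Let $E$ be the external direct sum of the spaces $U_k$, with coordinate subspaces $E_T$. Map a vector of $V_T$ to its coordinates in $E_T$. By LD, these maps agree on overlaps. They define a map
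$$\iota:\bigcup_{T\in\mathcal S_{\max}}V_T\to E$$
that restricts to a linear isomorphism $V_T\to E_T$ for each $T$.

By Step 1, every $\tilde U_j$ lies in some $V_T$. So $L_j=\iota(\tilde U_j)$ is a subspace of the same dimension as $\tilde U_j$. Also $E_T=\sum_{j\in R(T)}L_j$. The maximal supports cover $[K]$, so $E=\sum_jL_j$. Comparing dimensions proves (a).

*Step 3: equality.* If the widths agree, then $E=\bigoplus_jL_j$. Put $J_k=\bigcap_{T\ni k}R(T)$, with $T$ ranging over $\mathcal S_{\max}$. By SI,
$$E_{\{k\}}=\bigcap_{T\ni k}E_T=\bigoplus_{j\in J_k}L_j.$$
The spaces $L_j$ are nonzero, so the sets $J_k$ partition $[\tilde K]$.

By Step 1, for almost every pair all candidate contributions lie in one $V_T$. Hence
$$(G_1,\dots,G_K)=\iota(\Delta f)=\sum_j\iota(\tilde G_j).$$
Comparing $k$th components gives $G_k=\sum_{j\in J_k}\tilde G_j$, which proves (b).

*Step 4: the converse.* If SI fails, there are $i\ne j$ such that every maximal support containing $j$ contains $i$. Choose a nonzero linear map $M:U_j\to U_i$ and set
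$$\tilde G_i=G_i-MG_j,\qquad \tilde G_j=G_j+MG_j,$$
leaving the other contributions unchanged. Every candidate support lies in a true maximal support.

For maximal $T$, on the event $S^\Delta=T$, the candidate support equals $T$ unless $\Delta f$ lies in a fixed proper subspace of $V_T$. By CR, the remaining event has positive probability, and its law is not carried by finitely many proper subspaces.

It follows that the maximal supports are unchanged, that $\tilde U_i=U_i$ and $\tilde U_j=(I+M)U_j$, and that CR holds. LD holds because this change is an invertible shear on any union of two maximal supports containing $j$.

Finally, $\tilde U_j$ lies in $U_i\oplus U_j$ and equals neither summand. By LD, it equals no other $U_k$. The candidate is therefore not a permutation of $G$, which proves (c). ∎
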